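# Limits of Kernel Estimation of the Expected Shortfall Regression over All Translation-Invariant Semi-Metrics in a Stochastic Volatility Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the double kernel estimator of the functional expected shortfall regression can be improved by the choice of its semi-metric. The observations are independent Gaussian curves with a random variance, and the scale of the response is an unknown Lipschitz function of that variance. The kernel is bounded above and below on its support, and the tuning does not use the responses. We optimize the worst-case mean absolute error at a new curve over all translation-invariant semi-metrics, with no convexity, homogeneity or continuity requirement. The best error has exact order $(\log n)^{-1/2}$ for a global bandwidth and exact order $(\log n)^{-1}$ for a nearest neighbour bandwidth. When the bandwidth is an arbitrary function of the new curve, the order is $(\log n)^{-3/2}$, up to a factor $\sqrt{\log\log n}$. A semi-metric that is not translation-invariant attains $n^{-1/3}$. The lower bounds rest on a dimension-free convexity property of the Ornstein–Uhlenbeck semigroup in its time variable.

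**Keywords:** functional data; expected shortfall regression; lower bound; semi-metric; kernel method; nearest neighbours; stochastic volatility

**MSC:** 62G08; 62R10; 62C20; 60G15; 91G70

## 1. Introduction

The Expected Shortfall (ES) is the mean loss beyond the Value at Risk. It is a coherent risk measure [1], and its kernel estimation goes back to Scaillet [2] and, in the conditional case, to Cai and Wang [3]. Ferraty and Quintela-del-Río [4] allowed the covariate to be a curve. Ait-Hennani, Kaid, Laksaci and Rachdi [5] treated quasi-associated curves and stated the almost complete rate
$$a_n^{\beta}+b_n^{\beta_2}+\sqrt{\frac{\log n}{n^{1-\xi}\phi_x(a_n)}},$$
where $\phi_x$ is the small ball probability. They assume that the conditional law and the ES are Hölder continuous in the curve.

For a price curve, a main source of risk is the volatility, which is not continuous in the Hilbert norm. The usual remedy in functional statistics is to change the semi-metric and localize the bandwidth [6]. The Nikkei study of [5] does both: it compares principal component and spline semi-metrics, with bandwidths based on nearest neighbours. These semi-metrics depend on two curves only through their difference. It is therefore natural to ask how much any choice of this kind can achieve.

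The published results that we know do not answer this question. The logarithmic lower bounds of Mas [7], Chagny and Roche [8] and Meister [9] fix the distance and assume regularity with respect to it. Cérou and Guyader [10] show that nearest neighbours can be inconsistent in a given infinite-dimensional space. Hall, Marron and Neeman [11] explain how unequal variances distort high-dimensional Euclidean distances. Dereich and Lifshits [12] study Gaussian balls with a random centre for a fixed norm. For a fixed semi-metric, the standard bounds for nearest neighbour estimators have the same form as those for kernel estimators [13,14].

The aim of this paper is to optimize over the semi-metric itself. We use a Gaussian scale mixture with independent observations, and take the worst case over Lipschitz links between the variance and the risk. For tuning that does not use the responses, the best errors over all translation-invariant semi-metrics are as follows.

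| Bandwidth | Lower bound | Upper bound |
|---|---|---|
| global | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |
| distance to the $k$th neighbour | $(\log n)^{-1}$ | $(\log n)^{-1}$ |
| any function of the new curve | $(\log n)^{-3/2}$ | $(\log n)^{-3/2}\sqrt{\log\log n}$ |

Thus none of these choices gives a polynomial rate, although the problem admits one. Moreover, once the semi-metric is optimized, nearest neighbours are strictly faster than a global bandwidth.

The balls of our semi-metrics are arbitrary Borel sets, so Gaussian inequalities for convex sets are unavailable. We use instead the fluid dynamic formula for the entropic transport cost [15,16], whose dependence on the time horizon was studied by Conforti and Tamanini [17]. Localizing that formula to an event gives a convexity property that holds with very high probability. The nearest neighbour construction uses the classical fact that Gaussian maxima have unusually small fluctuations [18].

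Section 2 describes the model and the estimator. Section 3 contains the theorems and reduces them to four lemmas. Section 4 discusses practical consequences, and Section 5 concludes. The lemmas are proved in Appendix A.

## 2. Methodology

### 2.1. The Stochastic Volatility Framework

Let $W$ be a centred Gaussian element of a separable Hilbert space $\mathcal H$, with law $\gamma$. Let $(\nu_j,e_j)_{j\ge0}$ be the eigenpairs of its covariance with $\nu_j>0$, assumed infinite in number. Put
$$\xi_j(x)=\frac{\langle x,e_j\rangle}{\sqrt{\nu_j}},\qquad Q(x)=\limsup_{m\to\infty}\frac1m\sum_{j=1}^m\xi_j(x)^2 .$$
The scores $\xi_j(W)$ are independent standard normal variables. We observe $n$ independent copies $(X_i,Y_i)$ of
$$X=\sqrt V\,W,\qquad Y=g(V)\,\varepsilon, \tag{1}$$
where $V\in[1,4]$, $W$ and $\varepsilon$ are independent. The link $g$ belongs to the class $\mathcal G$ of 1-Lipschitz maps from $[1,4]$ to $[1,2]$. For example, take a Brownian $W$ and $g(v)=\sqrt v$. Then $X$ is a morning log-price curve and $Y$ is the afternoon loss of a day with variance $V$.

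An independent sequence is quasi-associated, with zero covariances at all positive lags. Our lower bounds therefore apply to every class of quasi-associated series containing (1).

### 2.2. Model and Estimator

Fix $p\in(0,1)$. We use the representation [19]
$$ES_p(Z)=\min_{u\in\mathbb R}\{u+p^{-1}\mathbb E(Z-u)_+\}. \tag{2}$$
Since $Q(X)=V$ almost surely, the conditional expected shortfall is
$$CES_p(x)=\mu_p\,g(Q(x)),\qquad \mu_p=ES_p(\varepsilon).$$

Let $d(x,x')=D(x-x')$, where $D:\mathcal H\to[0,\infty)$ is any Borel function, possibly depending on $n$. Given a bandwidth $a$, the *neighbours* of $x$ are the indices with $d(x,X_i)\le a$, and $N$ denotes their number. For a deterministic $b_n>0$, put
$$\widehat F^x(y)=\sum_{i=1}^n w_iH\Big(\frac{y-Y_i}{b_n}\Big),\qquad w_i=\frac{K(d(x,X_i)/a)}{\sum_{l}K(d(x,X_l)/a)},$$
with $0/0=0$ in the argument of $K$. The estimator $\widehat{CES}_p(x)$ is the expected shortfall of $\widehat F^x$, and is set to $0$ when $N=0$. This is estimator (7) of [5], with the threshold at level $1-p$.

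We consider three bandwidth rules, each with an exponent $\alpha$.

- **(G)** The bandwidth $a$ is a deterministic number, and $\alpha=1/2$.
- **(N)** The bandwidth $a$ is the $k$th smallest of the $d(x,X_i)$, for a deterministic $k\in\{1,\dots,n\}$, and $\alpha=1$.
- **(L)** The bandwidth $a=a(x)$ is a deterministic Borel function of $x$, and $\alpha=3/2$.

All these choices may depend on $n$ and on the law of $X$, but not on $g$. With $X_0=\sqrt{V_0}\,W_0$ an independent new curve, the risk is
$$R_n=\sup_{g\in\mathcal G}\mathbb E\big|\widehat{CES}_p(X_0)-CES_p(X_0)\big|.$$

## 3. Main Results

We work under the following hypotheses.

**(H1)** $V$ has a density $\pi$ with $0<\pi_-\le\pi\le\pi_+<\infty$ on $[1,4]$.

**(H2)** $\varepsilon$ is centred and nondegenerate, and $\mathbb E|\varepsilon|^3<\infty$.

**(H3)** $C_1\mathbb 1_{[0,1]}\le K\le C_2\mathbb 1_{[0,1]}$, with $0<C_1\le C_2<\infty$.

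**(H4)** $H$ is the distribution function of a law on $[-1,1]$.

The letters $c,C$ denote positive constants depending only on $p,\pi_\pm,C_1,C_2$ and the law of $\varepsilon$. In particular, they do not depend on $D$ or on the covariance of $W$.

*Comments on the hypotheses.* Conditions (H3) and (H4) are weaker than the kernel conditions of [5]. Condition (H2) gives $\mu_p>0$. We place regularity on the link $g$, whereas [5] places it on the map $x\mapsto CES_p(x)$. Our results thus limit the extensions of the theorem in [5] to volatility-driven risk, and do not contradict it.

**Theorem 1.** *Consider model (1) under (H1)–(H4). There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every $D$, every $b_n$ and every bandwidth of type (G), (N) or (L),*
$$R_n\ge c\,(\log n)^{-\alpha}.$$

**Theorem 2.** *Consider model (1) under (H1)–(H4), with $b_n=1/n$. For each rule and all large $n$, there are a translation-invariant metric, depending on $n$, and a bandwidth of that type such that $R_n\le C\rho_n$, where*
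$$\rho_n=\begin{cases}(\log n)^{-1/2}&\text{for (G)},\\ (\log n)^{-1}&\text{for (N)},\\ (\log n)^{-3/2}\sqrt{\log\log n}&\text{for (L)}.\end{cases}$$

**Proof of Theorems 1 and 2.** Define
$$\Theta_\delta(x)=\mathbb E\Big[\frac1N\#\{\text{neighbours } i \text{ of } x:\ |V_i-Q(x)|\le\delta\}\Big],$$
where the fraction is $0$ if $N=0$. For the neighbours of $X_0$, define
$$\mathcal E_n=\mathbb E\min\Big\{1,\ \frac1N\sum_{i\text{ neighbour}}|V_i-V_0|+N^{-1/2}\Big\},$$
where the minimum is $1$ if $N=0$. Let $\mathcal S=[\log2,\log(9/4)]$.

The density of $\log V_0$ is at least $\pi_-$ on $\mathcal S$. Lemmas 1(i) and 3 below therefore give
$$R_n\ge\frac{\pi_-\delta}{16}\Big(\mu_p|\mathcal S|-C\eta-CC_\eta\,\delta(\log n)^\alpha\Big).$$
Choose $\eta$ small, and then $\delta=c(\log n)^{-\alpha}$ with $c$ small. This proves Theorem 1. Theorem 2 follows from Lemmas 1(ii) and 4. □

**Lemma 1.** *(i) For $0<\delta\le1$,*
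$$R_n\ge\frac{\delta}{16}\,\mathbb E\big(\mu_p-C\,\Theta_\delta(X_0)\big)_+ .$$
*(ii) $R_n\le C(\mathcal E_n+b_n)$. This part holds for any semi-metric.*

The main tool for Lemma 3 concerns the semigroup
$$P_Tf(z)=\mathbb Ef\big(e^{-T/2}z+\sqrt{1-e^{-T}}\,W\big).$$

**Lemma 2.** *Let $f$ be Borel with $e^{-L}\le f\le1$. Let $0<\tau<T$ and $A>0$. Outside a set of $\gamma$-measure at most $e^{-A}$,*
$$\log P_{T+\tau}f+\log P_{T-\tau}f-2\log P_Tf\ \ge\ -\frac{2\tau^2}{T^2-\tau^2}\,(L+A).$$

**Lemma 3.** *For each $\eta>0$ there is $C_\eta$ with the following property. For all large $n$, all $\delta\in[1/n,1/100]$, every $D$ and every bandwidth of type (G), (N) or (L),*
$$\int_{\mathcal S}\mathbb E\,\Theta_\delta(e^{s/2}W_0)\,ds\le\eta+C_\eta\,\delta(\log n)^\alpha .$$

**Lemma 4.** *For each rule and all large $n$, some translation-invariant metric and some bandwidth of that type give $\mathcal E_n\le C\rho_n$.*

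## 4. Consequences for the Choice of the Semi-Metric

Theorem 1 covers every distance obtained by applying a linear operation to the curves and then measuring their difference. This includes differentiation, spline smoothing and projection on fixed components, followed by any norm or nonconvex discrepancy. By conditioning, it also covers such distances fitted on an independent sample of curves.

The obstruction disappears if a nonlinear feature is extracted before the difference is taken.

**Proposition 1.** *Under (H1)–(H4), take $d(x,x')=|Q(x)-Q(x')|$, $a=n^{-1/3}$ and $b_n=1/n$. Then $R_n\le Cn^{-1/3}$.*

**Proof.** Every neighbour satisfies $|V_i-V_0|\le a$. Given $X_0$, the variable $N$ is binomial with mean at least $\pi_-na$. Apply Lemma 1(ii). □

For Brownian curves, $Q$ agrees almost surely with the quadratic variation. In this model, comparing realized variances is therefore far more effective than any refinement of a distance between the paths. The metrics of Theorem 2 serve only to show that the exponents are exact, so we report no numerical study.

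## 5. Conclusions

In model (1), translation invariance of the semi-metric forces a logarithmic rate. Its exponent is $1/2$, $1$ or $3/2$, according to the bandwidth rule.

Some restrictions remain. The bounds for rule (L) differ by a factor $\sqrt{\log\log n}$. The lower bounds are averaged over the new curve and are worst-case in the link. They do not cover tuning based on the responses, such as the cross-validation of [5], or kernels that violate (H3). The upper bounds are proved for independent observations only.

## Appendix A

**Proof of Lemma 1.** By (2), $|ES_p(Z)-ES_p(Z')|\le\mathbb E|Z-Z'|/p$ for any coupling. Given the data, the estimator is the ES of $g(V_I)\varepsilon_I+b_nU$, where $I$ has law $(w_i)$ and $U$ is independent with law $H$. The weights depend only on the curves, and $w_i\le C/N$.

(i) We use Assouad's device [20]. Let $\Delta_l(v)=(1-|2v/\delta-l|)_+$. For independent fair bits $\omega_l$, put
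$$g_\omega=1+\frac\delta4\sum_l\omega_l\Delta_l\in\mathcal G .$$
Given $X_0=x$, choose $l$ with $\Delta_l(Q(x))\ge1/2$. The support of $\Delta_l$ lies within $\delta$ of $Q(x)$.

Flipping $\omega_l$ moves the target by at least $\mu_p\delta/8$. It moves the estimator by at most
$$\frac{\delta}{4p}\sum_iw_i|\varepsilon_i|\,\mathbb 1\{|V_i-Q(x)|\le\delta\},$$
whose expectation is at most $C\delta\,\Theta_\delta(x)$. The conditional risk, averaged over $\omega$, is nonnegative and at least half the difference of these two bounds. Integrate over $x$.

(ii) Replace $g(V_I)\varepsilon_I+b_nU$ by $g(V_0)\varepsilon_I$. This costs at most $p^{-1}(\sum_iw_i|V_i-V_0||\varepsilon_i|+b_n)$.

Let $G$ be the distribution function of $\varepsilon$, and $G_w$ the weighted empirical one. The remaining error is at most $2p^{-1}\int|G_w-G|$. Given the curves, its mean is at most
$$C\Big(\sum_iw_i^2\Big)^{1/2}\int\sqrt{G(1-G)}\le CN^{-1/2},$$
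by (H2). The conditional risk is also always at most $C(1+b_n)$. □

**Proof of Lemma 2.** Let $r$ be a probability density with respect to $\gamma$, with $r\le e^A$. Put $\Phi(T)=\int r\log P_Tf\,d\gamma$. We show that
$$\Phi(T+\tau)+\Phi(T-\tau)-2\Phi(T)\ge-\frac{2\tau^2}{T^2-\tau^2}(L+A). \tag{A1}$$
If the exceptional set $E$ had measure greater than $e^{-A}$, the choice $r=\mathbb 1_E/\gamma(E)$ would contradict (A1).

We may assume that $f$ and $r$ depend on finitely many scores, are bounded below, and are smooth with bounded derivatives. Indeed, such functions approximate the given ones in $L^2(\gamma)$ with the same bounds. Inequality (A1) passes to the limit because $P_T$ is a contraction and $\log$ is Lipschitz on $[e^{-L},1]$.

In the scores, the generator is $\mathcal L=\frac12(\Delta-z\cdot\nabla)$, and $\int u\,\mathcal Lw\,d\gamma=-\frac12\int\nabla u\cdot\nabla w\,d\gamma$. For $\theta\in[0,1]$, put
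$$\varphi_\theta=\log P_{(1-\theta)T}f,\qquad \psi_\theta=\log P_{\theta T}\Big(\frac r{P_Tf}\Big),\qquad \rho_\theta=e^{\varphi_\theta+\psi_\theta}\gamma .$$
These are probability measures, and $\rho_0=r\gamma$. For a fixed smooth function $\chi$, integration by parts gives
$$\frac d{d\theta}\int\chi\,d\rho_\theta=\frac T2\int\nabla\chi\cdot\nabla(\varphi-\psi)\,d\rho_\theta .$$

For $T'>0$, let $\chi_\theta=\log P_{(1-\theta)T'}f$, so that $\partial_\theta\chi=-T'(\mathcal L\chi+\frac12|\nabla\chi|^2)$. Write $Z=T\nabla(\varphi-\psi)+T'\nabla(\varphi+\psi)$. Then
$$\frac d{d\theta}\int\chi_\theta\,d\rho_\theta=\frac12\int\big(\nabla\chi\cdot Z-T'|\nabla\chi|^2\big)d\rho_\theta\le\frac1{8T'}\int|Z|^2d\rho_\theta ,$$
with equality when $T'=T$. Integrating over $\theta$ and expanding the square, we obtain
$$\Phi(T')\ge B_0-B_1\frac T{T'}-B_2\frac{T'}T, \tag{A2}$$
again with equality at $T'=T$. The numbers $B_0,B_1,B_2$ do not depend on $T'$, and
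$$B_1=\frac T8\int_0^1\!\!\int|\nabla(\varphi-\psi)|^2d\rho_\theta\,d\theta .$$

It remains to bound $B_1$. The equality case, and the same computation for $\psi$, give
$$\frac T2\int_0^1\!\!\int|\nabla\varphi|^2d\rho_\theta\,d\theta=\int\varphi_1d\rho_1-\int\varphi_0d\rho_0\le L,$$
$$\frac T2\int_0^1\!\!\int|\nabla\psi|^2d\rho_\theta\,d\theta=\int\psi_0d\rho_0-\int\psi_1d\rho_1\le L+A .$$
For the last inequality, note that $\psi_0\le L+A$. Also, since $\varphi_1\le0$, the integral $\int\psi_1d\rho_1$ is at least the relative entropy of $\rho_1$, which is nonnegative.

Hence $B_1\le L+A$. Adding (A2) for $T'=T+\tau$ and $T'=T-\tau$ proves (A1). □

We need some notation and two auxiliary lemmas for Lemma 3. Fix $s_0$, and let
$$\Gamma=(s_0+\delta\mathbb Z)\cap[\log(7/4),\log(5/2)] .$$
This grid has at most $n$ points. Its convex hull $\mathcal I$ contains the $1/20$-neighbourhood of $\mathcal S$.

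Let $s_1<\dots<s_J$ be the points of $\Gamma\cap\mathcal S$. Put $t_j=e^{s_j}$ and $x_j=\sqrt{t_j}\,W_0$. The windows $I_j=[2t_j-\delta,2t_j+\delta]$ are disjoint subsets of $\mathcal C=[15/4,19/4]$.

For Borel sets $B\subset\mathcal H$ and $I\subset\mathcal C$, and $s\in\Gamma$, define
$$M_s(B,I)=\int_I\mathbb P\big(e^{s/2}W_0+\sqrt{\sigma-e^s}\,W\in B\ \big|\ W_0\big)\,d\sigma .$$
The variable $\sigma$ stands for the sum of the variances of the two curves. By (H1) and the symmetry of $W$, conditionally on $W_0$,
$$\mathbb P(x_j-X_1\in B,\ |V_1-t_j|\le\delta)\le\pi_+M_{s_j}(B,I_j),\qquad \mathbb P(x_j-X_1\in B)\ge\pi_-\sum_iM_{s_j}(B,I_i). \tag{A3}$$
A *level set* is a set $\{D\le h\}$ or $\{D<h\}$ with $0\le h\le\infty$. Put $\Lambda=250\log n$.

**Lemma A1.** *With probability at least $1-C/n$, there are functions $q_j^B:\Gamma\to[n^{-2},1]$, indexed by $j\le J$ and the level sets $B$, with the following properties. They are nondecreasing in $B$, they satisfy*
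$$q_j^B(s)\le M_s(B,I_j)+n^{-2}\le2q_j^B(s),$$
*and the piecewise linear interpolant $u_j^B$ of $\log q_j^B(s)+\Lambda s^2$ is convex on $\mathcal I$.*

**Proof.** Let $\sigma_0=15/4$ and $T=\log\sigma_0-s\ge\log(3/2)$. Then $M_s(B,I)=P_Tf_{B,I}(W_0)$, where
$$f_{B,I}(y)=\int_I\mathbb P\big(\sqrt{\sigma_0}\,y+\sqrt{\sigma-\sigma_0}\,W\in B\big)\,d\sigma\le|I| .$$
The set function $\bar\mu(B)=\int f_{B,\mathcal C}\,d\gamma$ is a probability measure.

Choose $O(n^{28})$ quantiles $h_l$ of $D$ under $\bar\mu$, so that each open gap between them, including the two outer gaps, has mass at most $n^{-28}$. Let $\mathcal B$ consist of $\emptyset$, $\mathcal H$ and the sets $\{D<h_l\}$ and $\{D\le h_l\}$. For a level set $B$, let $B^-$ be the largest member of $\mathcal B$ contained in $B$. Then $B\setminus B^-$ lies in the preimage under $D$ of a single gap. Define
$$q_j^B(s)=M_s(B^-,I_j)+n^{-2}.$$

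Nelson's inequality [21] states that $\|P_Tf\|_{1+e^T}\le\|f\|_2$. For the preimage $G$ of a gap, it yields
$$\mathbb P\big(M_s(G,\mathcal C)>n^{-2}\big)\le n^5\bar\mu(G)^{5/4}\le n^{-30}.$$
A union bound over the gaps and over $s\in\Gamma$ gives the two-sided inequality.

Next, apply Lemma 2 to $f_{B,I_j}+n^{-2}$ for $B\in\mathcal B$, with $\tau=\delta$, $L=2\log n$ and $A=32\log n$. Each second difference of $\log q_j^B$ is at least $-442\,\delta^2\log n$, except with probability $n^{-32}$. There are $O(n^{30})$ such differences. The second difference of $\Lambda s^2$ is $500\,\delta^2\log n$, so convexity follows. □

Each $u_j^B$ is bounded by $\Lambda$ in absolute value. By convexity, its slopes on $\mathcal S$ are bounded by $40\Lambda$. For a continuous function $u$ on $\mathcal I$, define the Moreau envelope
$$\bar u(y)=\min_{s\in\mathcal I}\Big\{u(s)+\frac\Lambda2(s-y)^2\Big\}.$$
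If $e^F=\sum_ie^{u_i}$, evaluation at the minimizer for $F$ gives
$$\sum_ie^{\bar u_i}\le e^{\bar F}. \tag{A4}$$

**Lemma A2.** *Let $u$ be convex and $F$ continuous on $\mathcal I$, with $|u|\le\Lambda$. For $s\in\mathcal S$,*
$$e^{u(s)-F(s)}\le\sqrt\Lambda\int_{-42}^{42}e^{\bar u(y)-\bar F(y)}\,dy .$$

**Proof.** Take a subgradient $\lambda$ of $u$ at $s$, and put $y_0=s+\lambda/\Lambda\in[-41,41]$. Then
$$\bar u(y_0)=u(s)+\frac{\lambda^2}{2\Lambda},\qquad \bar F(y_0)\le F(s)+\frac{\lambda^2}{2\Lambda}.$$
Hence $h=\bar u-\bar F$ satisfies $h(y_0)\ge u(s)-F(s)$.

The function $\bar u$ is convex. The function $\bar F(y)-\Lambda y^2/2$ is concave, being a minimum of affine functions. Thus $h(y)+\Lambda y^2/2$ is convex, and
$$e^{h(y_0+z)}+e^{h(y_0-z)}\ge2e^{h(y_0)-\Lambda z^2/2}.$$
Integrate over $0\le z\le\Lambda^{-1/2}$. □

**Proof of Lemma 3.** Fix $W_0$ in the event of Lemma A1. It suffices to prove that
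$$\sum_{j\le J}\Theta_\delta(x_j)\le\eta J+C_\eta(\log n)^\alpha. \tag{A5}$$
Indeed, $\Theta_\delta\le1$ and $\delta J\le1$. Taking expectations and integrating over $s_0\in[0,\delta)$ then gives the lemma, the term $C/n\le C\delta$ being absorbed.

Suppose first that the neighbours of $x_j$ are the indices with $x_j-X_i\in B$, for a level set $B$ that does not depend on the sample. Put $\phi=\mathbb P(x_j-X_1\in B)$. The expected fraction of neighbours with $|V_i-t_j|\le\delta$ is at most
$$\min(n,1/\phi)\,\mathbb P(x_j-X_1\in B,\ |V_1-t_j|\le\delta).$$
Use $\min(n,1/\phi)\le2/(\phi+1/n)$, then (A3) and $J\le n$. The expected fraction is thus at most $C\theta_j(B)$, where
$$\theta_j(B)=\frac{q_j^B(s_j)}{\sum_iq_i^B(s_j)} .$$

*Rule (G).* The set $B$ is the same for all $j$. Let $e^F=\sum_ie^{u_i^B}$. Lemma A2 and (A4) give
$$\sum_j\theta_j(B)\le\sqrt\Lambda\int_{-42}^{42}\sum_je^{\overline{u_j^B}-\bar F}\le84\sqrt\Lambda .$$

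*Rule (L).* Each $j$ has its own level set $B_j$. Relabel the indices so that $B_1\subset\dots\subset B_J$. Put $u_j=u_j^{B_j}$ and $e^{F_j}=\sum_{i\le j}e^{u_i}$. Monotonicity in $B$ gives $\theta_j(B_j)\le e^{u_j(s_j)-F_j(s_j)}$. Hence
$$\sum_j\theta_j(B_j)\le\sqrt\Lambda\int_{-42}^{42}\sum_j\frac{e^{\bar u_j}}{\sum_{i\le j}e^{\bar u_i}} .$$
For positive numbers $z_j$, we have
$$\sum_j\frac{z_j}{z_1+\dots+z_j}\le1+\log\frac{z_1+\dots+z_J}{z_1}.$$
Since $|\bar u_i-\bar u_1|\le2\log n$, the integrand is at most $1+3\log n$. This proves (A5) with $\alpha=3/2$.

*Rule (N).* Divide the points $s_j$ into $O(\Lambda)$ blocks of diameter at most $1/\Lambda$. Fix a block and a point $s_*$ in it. By the bound on the slopes, $M_s(B,I_i)+n^{-2}$ varies by at most a constant factor over the block. This holds uniformly in $B$ and $i$.

Put $G(B)=\sum_iM_{s_*}(B,I_i)$. For a large constant $A$, let
$$h_*=\inf\{h:\ G(D\le h)\ge Ak/n\},\qquad B^\circ=\{D<h_*\},\qquad B^\bullet=\{D\le h_*\},$$
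with $\inf\emptyset=\infty$. Then $G(B^\circ)\le Ak/n$. For $j$ in the block, we distinguish three cases for the random bandwidth $a$.

- *Case $a>h_*$.* Here $h_*$ is finite, so $G(B^\bullet)\ge Ak/n$. By (A3), $\phi=\mathbb P(x_j-X_1\in B^\bullet)\ge cAk/n$ when $A$ is large. Since $\mathbb E(1+\mathrm{Bin}(n,\phi))^{-1}\le1/(n\phi)$, this case has probability at most $k/(n\phi)\le C/A$.
- *Case $a<h_*$.* There are at least $k$ neighbours, and all correspond to $B^\circ$. The contribution to $\Theta_\delta(x_j)$ is at most $C(n/k)(M_{s_*}(B^\circ,I_j)+n^{-2})$. Its sum over the block is at most $C(A+1)$.
- *Case $a=h_*$.* The contribution is at most $C\theta_j(B^\bullet)\le Cq_j^{B^\bullet}(s_*)/\sum_iq_i^{B^\bullet}(s_*)$. Its sum over the block is at most $C$.

Therefore $\sum_j\Theta_\delta(x_j)\le CJ/A+CA\Lambda$, which gives (A5). □

**Proof of Lemma 4.** Throughout, $x=X_0$, $t=V_0$ and $z_j=\xi_j(W_0)$. Almost surely, $Q(x-X_i)=t+V_i$.

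Let $\kappa:\mathcal H\to[0,1]$ be an even Borel function of the scores $\xi_j$, $j\ge1$, set to zero where $Q=\infty$. Define
$$B_\kappa=\{y:\ \operatorname{dist}(\xi_0(y),\mathbb Z)<\kappa(y)/2\}.$$
A normal variable with variance at least one has, modulo one, a density between $1/2$ and $2$. Hence, given $x$ and $V_1=v$,
$$\tfrac12\,\mathbb E\kappa(x-X_1)\le\mathbb P(x-X_1\in B_\kappa)\le2\,\mathbb E\kappa(x-X_1). \tag{A6}$$

In each construction, $D(0)=0$ and $D=2$ at the other points outside $B_\kappa$. On $B_\kappa\setminus\{0\}$, the function $D$ is even with values in $[1,2)$. The triangle inequality is then automatic, so $d$ is a metric.

For rules (G) and (L), write $\phi$ for the probability of being a neighbour, given $x$. The term $N^{-1/2}$ and the event $N=0$ contribute at most $C(n\phi)^{-1/2}$ to $\mathcal E_n$.

*Rule (G).* Let $m=\lfloor(\log n)/10\rfloor$ and
$$\kappa_0(y)=\exp\Big(-\frac12\sum_{j=1}^m\xi_j(y)^2-\frac{2m}{2+Q(y)}\Big).$$
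Take $D=1$ on $B_{\kappa_0}\setminus\{0\}$ and $a=1$. With $\zeta=m^{-1}\sum_{j=1}^mz_j^2$, the expectation in (A6) equals
$$\Psi(v)=(1+v)^{-m/2}\exp\Big(-\frac{mt\zeta}{2(1+v)}-\frac{2m}{2+v+t}\Big).$$
Differentiation gives
$$\frac{(\log\Psi)'(v)}m=\lambda\,(t-v)+\frac{t(\zeta-1)}{2(1+v)^2},\qquad \lambda=\frac1{2(1+v)^2}\Big(1-\frac{4+3v+t}{(2+v+t)^2}\Big)\in\Big[\frac1{200},\frac18\Big].$$
Put $\Xi=\sqrt m\,|\zeta-1|$ and $w=\sqrt m\,|v-t|$. It follows that
$$-\frac{w^2}{16}-\Xi w\le\log\frac{\Psi(v)}{\Psi(t)}\le-\frac{w^2}{400}+\Xi w. \tag{A7}$$

By (A6), the variance of a neighbour has a density comparable to the normalized $\Psi$. The lower bound in (A7) gives $\int_1^4\Psi/\Psi(t)\ge c/(\sqrt m(1+\Xi))$. For $w\ge800\,\Xi$, the upper bound in (A7) is at most $-w^2/800$. Thus the mean of $|v-t|$ is at most $C(1+\Xi)/\sqrt m$, and $\mathbb E\Xi\le\sqrt2$.

We use the chi-square bound $\mathbb P(|\chi^2_m-m|\ge2\sqrt{mu}+2u)\le2e^{-u}$ of [22]. It shows that $\Omega=\{\Xi\le10\sqrt{\log m}\}$ has probability at least $1-2m^{-2}$. On $\Omega$, for large $n$, we have $\zeta\le2$ and $\Psi\ge e^{-4m}$. Hence $n\phi\ge c\sqrt n$, and $\mathcal E_n\le Cm^{-1/2}$.

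*Rule (L).* Keep this notation. Let $\delta=A\,m^{-3/2}\sqrt{\log m}$ for a large constant $A$, and define
$$\vartheta(\sigma)=\lfloor\sigma/\delta\rfloor\bmod m\in\{0,\dots,m-1\},\qquad \kappa=\kappa_0\,e^{\vartheta(Q)-m}.$$
Take $D=1+\vartheta(Q)/m$ on $B_\kappa\setminus\{0\}$, and $a(x)=1+\vartheta(2Q(x))/m$.

Write $\vartheta_0=\vartheta(2t)$. Up to normalization and bounded factors, the variance of a neighbour has density
$$\Psi_*(v)=\frac{\Psi(v)}{\Psi(t)}\,e^{\vartheta(v+t)-\vartheta_0}\,\mathbb 1\{\vartheta(v+t)\le\vartheta_0\}.$$
Work on $\Omega\cap\{1+\delta\le t\le4-\delta\}$, whose complement has probability $O(\delta)$. For large $n$, (A7) gives three bounds.

- On the interval of length $\delta$ where $\lfloor(v+t)/\delta\rfloor=\lfloor2t/\delta\rfloor$, we have $\Psi_*\ge1/2$.
- If $|v-t|\le m\delta/2$ and $\Psi_*(v)>0$, then $\vartheta_0-\vartheta(v+t)\ge|v-t|/\delta-3$. Since $\Xi\sqrt m\le1/(2\delta)$, this gives $\Psi_*(v)\le Ce^{-|v-t|/(2\delta)}$.
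- If $|v-t|>m\delta/2$, then $w\ge\frac A2\sqrt{\log m}$. For large $A$, this gives $\Psi_*(v)\le m^{-4}\le\delta^2$.

The mean of $|v-t|$ is therefore at most $C\delta$. Moreover, $n\phi\ge c\,n\delta e^{-5m}\ge c\,\delta\sqrt n$. Hence $\mathcal E_n\le C\delta$.

*Rule (N).* Let $\ell^2=(\log n)/82$. For a standard normal $Z$, now take $m=\lceil1/\mathbb P(|Z|>\ell)\rceil$. Define
$$\Upsilon(v,t)=\frac{(10-\sqrt t)^2}{2v}\in[8,41]\qquad(1\le v,t\le4),$$
$$\kappa(y)=\mathbb 1\Big\{\max_{1\le j\le m}|\xi_j(y)|\ge10\ell\Big\}\exp\Big(\ell^2\Upsilon\big(\tfrac{Q(y)}2,\tfrac{Q(y)}2\big)-41\ell^2\Big)$$
when $2\le Q(y)<8$, and $\kappa(y)=0$ otherwise. Take $D=1+Q/8$ on $B_\kappa$, and $k=\lceil\sqrt n/\ell^3\rceil$. Call $i$ *eligible* if $x-X_i\in B_\kappa$. The eligible indices are the nearest ones, and they are ordered by increasing $V_i$.

Put
$$u_j=|z_j|-\ell,\qquad U=\ell\max_{1\le j\le m}u_j,\qquad \Sigma=\sum_{j=1}^me^{2\ell\min(u_j,0)} .$$
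Shifting the normal density gives $\mathbb P(U>y)\le2e^{-y}$ and $\mathbb P(U<-y)\le\exp(-e^{y/2})$ for $y\ge0$. With $\varphi$ the standard normal density, it also gives $\mathbb E\Sigma\le2+2m\varphi(\ell)/\ell\le C$. Thus $\Xi'=18|U|+\log(1+\Sigma)$ has bounded expectation.

Discard the event $U>\ell^2$, of probability at most $2e^{-\ell^2}$. Then $y_j=(10\ell-\sqrt t\,|z_j|)/\sqrt v$ lies in $[3\ell,10\ell]$. Given $x$ and $V_1=v$, the probability that $|\xi_j(x-X_1)|\ge10\ell$ is comparable to $\ell^{-1}e^{-y_j^2/2}$. We have
$$\frac{y_j^2}2=\ell^2\Upsilon(v,t)-\beta\ell u_j+\frac{t\,u_j^2}{2v},\qquad \beta=\frac{\sqrt t\,(10-\sqrt t)}v\in\Big[\frac94,16\Big],$$
and $0\le tu_j^2/(2v)\le2\ell|u_j|$. Bound the probability of the union below by the term with the largest $u_j$, and above by the sum. This yields
$$ce^{-\Xi'}\le\ell\,e^{\ell^2\Upsilon(v,t)}\,\mathbb P\Big(\max_{1\le j\le m}|\xi_j(x-X_1)|\ge10\ell\ \Big|\ x,V_1=v\Big)\le Ce^{\Xi'} .$$

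Along a line where $v+t$ is constant, the derivative of $\Upsilon$ in $t$ equals
$$\Upsilon\cdot\Big(\frac1v-\frac1{\sqrt t\,(10-\sqrt t)}\Big)\in[1,41].$$
Hence $\Upsilon(\frac{v+t}2,\frac{v+t}2)-\Upsilon(v,t)=\lambda(v-t)$ for some $\lambda=\lambda(v,t)\in[1/2,21]$. By (A6), the density $h(v)$ of the event "eligible with variance $v$" satisfies
$$ce^{-\Xi'}\le\frac{h(v)}{(k/n)\,\ell^2e^{\lambda\ell^2(v-t)}}\le Ce^{\Xi'}. \tag{A8}$$

Let $y=2\Xi'+C_0$, with $C_0$ large. Since $t$ is independent of $W_0$, the event $t+y/\ell^2\ge4$ has probability $O(\ell^{-2})$, and we discard it too. By (A8), the expected number of eligible indices with $V_i\le t+y/\ell^2$ is at least $2k$. By Chebyshev's inequality, there are at least $k$ of them, except with probability $2/k$.

In that case $N=k$ almost surely, and every neighbour is eligible with
$$|V_i-t|\le\frac y{\ell^2}+\Big(t-\frac y{\ell^2}-V_i\Big)_+ .$$
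The upper bound in (A8) gives
$$\frac1k\,\mathbb E\Big[\sum_{i\text{ eligible}}\Big(t-\frac y{\ell^2}-V_i\Big)_+\ \Big|\ x\Big]\le\frac{Ce^{\Xi'-y/2}}{\ell^2}\le\frac C{\ell^2}.$$
Since $\mathbb Ey\le C$, we conclude that $\mathcal E_n\le C(\ell^{-2}+k^{-1/2})\le C/\log n$. □
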